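# How Much Trimming Is Needed? Minimax Estimation of Regression Derivatives under a Bounded Design Density with Arbitrary Support

Claude

*Autonomous unpublished manuscript*

**Abstract**

A regression function with Hölder smoothness $s$ is observed with sub-Gaussian errors. The covariate has a bounded density on $[0,1]^d$, and nothing is assumed about the shape of its support. We determine the minimax uniform rate for a derivative of order $k<s$ when a small fraction $\epsilon$ of the population may be trimmed. It is Stone's rate with $n$ replaced by $n\epsilon^{2k+1}$. Without trimming, the minimax rate in the $L^q$ norm of the design, $1\le q<\infty$, is $n^{-(s-k)/(2s+d)}+n^{-1/(q(2k+1))}$. Both results hold if $k=0$, if $s>(d-1)/2$, or if the design law is known. If $1\le k<s<(d-1)/2$ and the design law is unknown, we prove that both formulas fail for some $\epsilon$ and $q$, and we leave the exact rates there open. For $s\ge3$ and $s>d/2$, the untrimmed average first derivative has minimax rate $n^{-1/3}$.

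*Keywords*: Arbitrary support; Boundary effect; Trimming; Average derivative; Sublevel set; Minimax rate.

# 1 Introduction

Nonparametric estimates of marginal effects are often reported after discarding observations near the edge of the data. Fan and Guerre (2016) show that local polynomial estimators need no such trimming if the design density is bounded below on its support and every small ball centered in the support contains a ball of comparable radius inside the support. Their condition allows holes but excludes cusps and thin filaments. A researcher seldom knows whether it holds with useful constants. This paper asks what can be guaranteed when the condition is dropped, and how much must then be trimmed.

The benchmark rates of Stone (1982) require a density bounded away from zero on a regular set. For the regression function itself in mean square, support conditions can be removed (Györfi et al., 2002). Results for local or uniform losses generally involve the local structure of the design. Ruppert and Wand (1994) assume local convexity, and Gaïffas (2005, 2009) treats univariate densities that vanish at a controlled rate. Bettinger, Portier and Saumard (2026) obtain uniform rates for Lipschitz regression under a minimal mass condition. Bertin, Klutchnikoff and Ouimet (2023) and Bertin and Klutchnikoff (2026) estimate a density at a point of a given irregular domain. We know of no earlier minimax theory for regression derivatives that is uniform over all supports.

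Our first contribution is the trade-off between trimming and uniform accuracy. Let the design density be bounded above, the regression function be $s$-Hölder, and the errors be sub-Gaussian. Suppose that $k=0$, that $s>(d-1)/2$, or that the design law is known. One of these always holds when $d\le3$. If a small fraction $\epsilon$ may be trimmed, the minimax uniform error for a derivative of order $k<s$ has order
$$
\left(\frac{\log N}{N}\right)^{\frac{s-k}{2s+d}},\qquad N=\max\{3,\,n\epsilon^{2k+1}\}.
$$
For the regression function, uniform consistency can thus be guaranteed by trimming the equivalent of any diverging number of observations. For a marginal effect, that number must grow faster than $n^{2/3}$.

Our second contribution is the minimax rate without trimming. Under the same conditions, the $L^q$ rate is the slower of Stone's rate and $n^{-1/(q(2k+1))}$. The latter involves neither the smoothness nor the dimension. For $s>d/2$ we also find the rate for average derivatives.

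Two negative results complete the picture. The threshold $(d-1)/2$ cannot be lowered when $k\ge1$ and the design law is unknown. In addition, the bias of a local polynomial derivative estimator can be large on a thin support. This bears on a question left in Section 3.3 of the July 2015 version of Fan and Guerre (2016), namely whether small denominators affect the bias as well as the variance.

Several ingredients are borrowed. The estimator is the optimal linear estimator of Donoho (1994), familiar in econometrics from Armstrong and Kolesár (2018). Its error is given by a modulus of continuity, and our task is to bound the distribution of that modulus under an arbitrary random design. We start from the classical sublevel set estimate (see Carbery, Christ and Wright, 1999) and treat smooth functions as perturbed polynomials, in the spirit of Yomdin (1984). The coding of Kolmogorov and Tikhomirov (1961) is then applied only near a sublevel set, which gives the entropy exponent that Dudley (1974) found for smooth boundaries. The leave-one-out step is modelled on leverage arguments such as that of Forster and Warmuth (2002). The mixture used at low smoothness follows Robins et al. (2009) and Gao and Han (2020).

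Section 2 describes the problem and the estimator. Section 3 treats uniform estimation with trimming, and Section 4 treats estimation without it. Section 5 concludes. Proofs are in Section 6.

Throughout, $p$ is the largest integer strictly below $s$. We fix a multi-index $\pi$ with $|\pi|=k\le p$ and write
$$
\gamma=\frac{s-k}{2s+d},\qquad |\nabla^kF|=\max_{|\alpha|=k}|\partial^\alpha F|.
$$
The Euclidean norm is $\|\cdot\|$, and $|E|$ is the volume of a set $E$. Positive constants $c$ and $C$, and those implied by $\asymp$, may depend on $s$, $d$, $q$ and the density bound $A$. They never depend on $n$, $\epsilon$ or the support.

# 2 Trimmed Risk, Linear Estimation, and Motivating Examples

We observe $n$ i.i.d. pairs with $Y_i=\mu(X_i)+\varepsilon_i$. The covariate has law $P$ and support $\mathcal X\subset[0,1]^d$. Let $\mathcal H$ be the set of functions $F$ on $\mathbb R^d$ such that
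$$
|\partial^\alpha F|\le1\quad(|\alpha|\le p),\qquad |\partial^\alpha F(x)-\partial^\alpha F(y)|\le\|x-y\|^{s-p}\quad(|\alpha|=p).
$$

An *$\epsilon$-trimmed procedure* consists of an estimator $\widehat g$ of $\partial^\pi\mu$ and a data-dependent set $\widehat{\mathcal T}$, with $\mathbb E[P(\widehat{\mathcal T})]\le\epsilon$ under every law in the model. A new individual is then trimmed with probability at most $\epsilon$. We study
$$
\mathcal R_n(\epsilon)=\inf_{(\widehat g,\widehat{\mathcal T})}\sup\ \mathbb E\sup_{x\in\mathcal X\setminus\widehat{\mathcal T}}|\widehat g(x)-\partial^\pi\mu(x)|,
\qquad
\mathcal R_{n,q}=\inf_{\widehat g}\sup\left(\mathbb E\int|\widehat g-\partial^\pi\mu|^q\,dP\right)^{1/q}.
$$
The unlabelled suprema run over all laws satisfying Assumptions S, B and E below. When $P$ is said to be known, the procedure may depend on $P$.

Let $\ell(F)$ be a value of $\partial^\pi F$, or a finite average of such values. The estimator $\sum_iw_iY_i$ of $\ell(\mu)$ has worst conditional bias
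$$
B(w)=\sup_{F\in\mathcal H}\Big|\sum_iw_iF(X_i)-\ell(F)\Big|.
$$
For $\lambda>0$, the optimal recovery identity used by Donoho (1994) reads
$$
\inf_{w\in\mathbb R^n}\{B(w)+\lambda\|w\|\}=\sup\Big\{\ell(F):F\in\mathcal H,\ \sum_{i=1}^nF(X_i)^2\le\lambda^2\Big\}. \tag{1}
$$
Indeed, the left side is $\inf_w\sup_{F,\|z\|\le\lambda}\{\ell(F)-\sum_iw_i(F(X_i)+z_i)\}$. The vectors $(\ell(F),(F(X_i)+z_i)_i)$ form a compact convex set, so the minimax theorem allows the infimum and supremum to be exchanged.

We use the first $w$, in a fixed enumeration of $\mathbb Q^n$, that comes within $1/n$ of the infimum. For $\ell(F)=\partial^\pi F(x)$, call the estimator $\widehat g_\lambda(x)$. Its weights satisfy
$$
B(w)+\lambda\|w\|\le\omega_\lambda(x)+\frac1n,\qquad
\omega_\lambda(x)=\sup\Big\{|\nabla^kF(x)|:F\in\mathcal H,\ \sum_{i=1}^nF(X_i)^2\le\lambda^2\Big\}. \tag{2}
$$
The function $\omega_\lambda$ depends only on the observed covariates. We shall trim where it is large.

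**Example 1: Marginal effects on an irregular region.** Take $k=1$, and let $\mathcal X$ be a set of feasible inputs or a populated area. Such a set may have thin parts. A simple case is the cusp $\{0\le x_1\le1,\ 0\le x_2\le x_1^2\}$, which Fan and Guerre (2016) exclude.

**Example 2: Average derivatives.** The parameter is $\theta=\int\partial^\pi\mu\,dP$. The root-$n$ theory of Härdle and Stoker (1989) and Newey and Stoker (1993) uses a density or a weight that vanishes at the boundary. Otherwise, integration by parts leaves a surface integral, and Chen and Gao (2025) show that integrals over smooth hypersurfaces have minimax rate $n^{-s/(2s+1)}$. An arbitrary support admits no such reduction.

# 3 Uniform Estimation with Trimming

## 3.1 Main assumptions

**Assumption S** *(Smoothness). The function $\mu$ belongs to $\mathcal H$.*

**Assumption B** *(Bounded density). The law $P$ has a Lebesgue density on $[0,1]^d$ bounded above by a constant $A\ge2$.*

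**Assumption E** *(Errors). For all real $t$, $\mathbb E[\exp(t\varepsilon_i)\mid X_i]\le\exp(t^2/2)$.*

**Assumption D** *(Design information). At least one of the following holds: (i) $k=0$; (ii) $s>(d-1)/2$; (iii) $P$ is known.*

The unit constants in S and E are normalizations. Assumption S requires the regression function to have a smooth extension beyond its support. Assumption B imposes no lower bound, continuity or geometric condition. Some restriction on concentration is needed for $k\ge1$, since a design carried by a hyperplane does not identify the normal derivative. For $k=0$, our upper bounds hold for every law $P$ on the cube.

## 3.2 The amount of trimming

**THEOREM 3.1** *Suppose Assumptions S, B, E and D hold. There is an $\epsilon_0>0$, depending only on $d$, such that for all $n\ge1$ and $0<\epsilon\le\epsilon_0$,*
$$
\mathcal R_n(\epsilon)\asymp\left(\frac{\log N}{N}\right)^{\gamma},\qquad N=\max\{3,\,n\epsilon^{2k+1}\}.
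$$
*Without Assumption D, the same conclusion holds for $n^{-\delta}\le\epsilon\le\epsilon_0$, where $\delta>0$ depends only on $s$ and $d$.*

Under Assumption D, therefore, $\mathcal R_n(\epsilon_n)\to0$ if and only if $n\epsilon_n^{2k+1}\to\infty$. For any $s>k$, trimming a fixed fraction restores Stone's uniform rate.

The exponent $2k+1$ comes from thin slabs. A slab of width $\epsilon$ holds about $n\epsilon$ observations, and a function with $k$th derivative one can be as small as $\epsilon^k$ across it. The information about that derivative is then $n\epsilon\cdot\epsilon^{2k}$. The substance of the theorem is that no support is worse than a stack of such slabs. This follows from the next result, in which $X_0$ has law $P$ and is independent of the sample.

**Proposition 3.2** *Suppose that $k=0$, or that Assumption B holds and $s>(d-1)/2$. For $\lambda\ge1$, $u>0$ and $1\le q<\infty$,*
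$$
\mathbb P(\omega_\lambda(X_0)>u)\le C\left(\frac{\lambda^2}{nu^{1/\gamma}}\right)^{\frac1{2k+1}},\qquad
\mathbb E[\omega_1(X_0)^q]\le C\left(n^{-q\gamma}+n^{-\frac1{2k+1}}\right).
$$

## 3.3 Low smoothness and local polynomial estimators

The threshold in Assumption D belongs to the problem itself.

**THEOREM 3.3** *Suppose Assumptions S, B and E hold, $P$ is unknown, and $1\le k<s<(d-1)/2$. Let*
$$
a=\frac{2s}{2s(k+1)+k(d-1)}<\frac1{2k+1}.
$$
*For all large $n$, $\mathcal R_n(cn^{-a})\ge c$ and $\mathcal R_{n,q}\ge cn^{-a/q}$ for $1\le q<\infty$.*

At these smoothness levels, not knowing the design law forces polynomially more trimming.

We next consider the usual local polynomial estimator with a scalar bandwidth. Following Fan and Guerre (2016), its bias is the difference between the pseudo true value, which minimizes the expected local least squares criterion, and the target.

**Proposition 3.4** *Let $d=2$, $s>1$ and $\pi=(0,1)$. Fix a polynomial order of at least one, and a bounded, nonnegative, compactly supported kernel that is bounded away from zero on the unit ball. There are $c,h_0>0$, depending also on these choices, such that the following holds for all large $n$.*

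*Some law satisfying S, B and E has a set of $P$-measure at least $cn^{-s/(3s+1)}$ on which, at every point and for every nonrandom bandwidth $h\le h_0$, either the absolute bias is at least $c$, or the conditional variance is at least $c$ with probability at least $1/2$. An undefined estimator is assigned infinite variance.*

The fraction $n^{-s/(3s+1)}$ is polynomially larger than the threshold $n^{-1/3}$ given by Theorem 3.1.

# 4 Estimation without Trimming

## 4.1 Integrated loss

**THEOREM 4.1** *Suppose Assumptions S, B and E hold and $1\le q<\infty$. If Assumption D holds, or if $q\gamma<s/(s+k(d-1))$, then*
$$
\mathcal R_{n,q}\asymp n^{-\frac{s-k}{2s+d}}+n^{-\frac1{q(2k+1)}}.
$$

There is no logarithmic factor, even when the two exponents coincide. For $k=0$, Stone's rate holds uniformly over designs exactly when $q\le2+d/s$.

**Example 1 (Cont'd).** For $k=q=1$, the inequality in Theorem 4.1 holds for every $s>1$ and every $d$. The minimax mean absolute error of a marginal effect is thus of order $n^{-(s-1)/(2s+d)}+n^{-1/3}$, and smoothness beyond $d+3$ brings no gain. In root mean square, the floor is $n^{-1/6}$.

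The floor is also reached, up to logarithms, on one fixed support. For $d=2$, $\pi=(0,k)$ and the uniform law on $\{0<x_1\le1,\ 0\le x_2\le e^{-1/x_1}\}$, Section 6.4 gives the lower bound $cn^{-1/(q(2k+1))}(\log n)^{-C}$.

## 4.2 Average derivatives

**THEOREM 4.2** *Suppose Assumptions S, B and E hold, with $k\ge1$ and $s>\max\{k,d/2\}$. Whether or not $P$ is known,*
$$
\inf_{\widehat\theta}\sup\mathbb E|\widehat\theta-\theta|\asymp n^{-\frac{s-k}{2s}}+n^{-\frac1{2k+1}}.
$$

**Example 2 (Cont'd).** For $k=1$, $s\ge3$ and $s>d/2$, the rate is $n^{-1/3}$. It is slower than the rate for an integral over a smooth hypersurface, and it does not approach $n^{-1/2}$ as $s$ grows.

# 5 Conclusion

With only an upper bound on the design density, and under Assumption D, the worst boundary effect is summarized by the effective sample size $n\epsilon^{2k+1}$. The same exponent sets the floors for integrated loss and for average derivatives.

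Three limitations remain. The results concern mean regression, and the procedures use the smoothness index $s$. Moreover, for $k\ge1$, $s\le(d-1)/2$ and unknown $P$, we have not found the exact rates when $\epsilon$ is very small or $q$ is large. The work of Aronow and Lopatto (2026) on variance estimation under rough designs may be relevant to that case.

# 6 Proof section

A dyadic number is $2^{-j}$ with $j\ge0$. Dyadic cubes of a given side partition $[0,1]^d$. If $T_x$ is the Taylor polynomial of degree $p$ of $F\in\mathcal H$ at $x$, then
$$
|\partial^\alpha(F-T_x)(y)|\le C\|y-x\|^{s-|\alpha|},\qquad|\alpha|\le p. \tag{3}
$$
For a polynomial $R$ of degree at most $p$ and a cube $\Delta$ of side $r$,
$$
r^{|\alpha|}\sup_\Delta|\partial^\alpha R|\le C\sup_\Delta|R|,\qquad
|R|\ge c\sup_\Delta|R|\ \text{ on at least three quarters of }\Delta. \tag{4}
$$
Both facts follow from scaling and compactness, the second because a nonzero polynomial has a null zero set.

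We also use the classical estimate that, on an interval where $|g^{(k)}|\ge1$ with $k\ge1$,
$$
|\{|g|\le\eta^k\}|\le C\eta. \tag{5}
$$
To see this, suppose the set has length $m>0$ and choose $k+1$ of its points at mutual distances at least $m/(k+1)$. Their divided difference has absolute value at least $1/k!$ and at most $C\eta^km^{-k}$.

## 6.1 Sublevel sets

Let $Q$ be a dyadic cube with side $H$ and lower corner $x_Q$. For $F\in\mathcal H$, put $G(u)=H^{-s}F(x_Q+Hu)$. Then $G$ satisfies (3), and its derivatives up to order $p$ are bounded by $H^{-s}$. Define
$$
S(G,L,\eta)=\{u\in[0,1]^d:|\nabla^kG(u)|\ge L,\ |G(u)|\le\eta^k\}.
$$

**Lemma 6.1** *Let $k\ge1$. There is a constant $L_0$ such that, for all such $G$ and all $\eta>0$:*

*(i) $|S(G,L_0,\eta)|\le C\eta$;*

*(ii) if $r$ is dyadic and $r^s\ge\eta^k$, then $S(G,L_0,\eta)$ meets at most $Cr^{1-d}\log(2/(Hr))$ dyadic cubes of side $r$.*

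**Proof of Lemma 6.1.** The constants below do not depend on $L_0$, which is taken sufficiently large.

A nonzero homogeneous polynomial of degree $k$ is nonzero at all vectors of some basis. By compactness, there is a finite list of bases of unit vectors with the following property: at each $x$, one of them satisfies $|\partial_e^kG(x)|\ge c|\nabla^kG(x)|$ for all its vectors $e$. Let $\mathcal E$ be the union of these bases.

Let $T_x$ now denote the Taylor polynomials of $G$. By (3), $|\partial_e^k(G-T_0)|\le C_1$ on the unit cube. Put
$$
J_e=\{u\in[0,1]^d:|\partial_e^kT_0(u)|\ge C_1+1\}.
$$
Each line parallel to $e$ meets $J_e$ in at most $C$ intervals, and $|\partial_e^kG|\ge1$ on each of them. The sets $J_e$, $e\in\mathcal E$, cover $S(G,L_0,\eta)$. Thus (5) and Fubini's theorem give (i).

For (ii), let a dyadic cube $\Delta$ of side $r$ contain $x\in S(G,L_0,\eta)$, and put $M=\sup_\Delta|T_x|$. By (4), $M\ge cL_0r^k$, while $|T_x(x)|\le r^s\le M/2$. So $T_x$ oscillates by at least $M/2$ on $\Delta$. Some vector $e$ of the basis attached to $x$ therefore satisfies
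$$
\sup_\Delta|\partial_eT_x|\ge cM/r,\qquad\sup_\Delta|\partial_e^kT_0|\ge cL_0-C_1.
$$
Apply the second part of (4) to both polynomials, and use (3). At least half of $\Delta$ lies in $J_e$ and satisfies $|\partial_eG|\ge cM/r$. Also $|G|+r^k\le2M$ on $\Delta$. Hence
$$
\int_{\Delta\cap J_e}\frac{|\partial_eG|}{|G|+r^k}\,du\ge cr^{d-1}.
$$
By Rolle's theorem, $G$ has at most $k$ monotone pieces on each of the intervals above. Integrating along lines gives
$$
\int_{J_e}\frac{|\partial_eG|}{|G|+r^k}\,du\le C\log(1+H^{-s}r^{-k}).
$$
Summing over $e\in\mathcal E$ proves (ii). □

The next lemma transfers the volume bound to the sample, uniformly over $\mathcal H$.

**Lemma 6.2** *Suppose Assumption B holds and $k\ge1$, and fix $b>k(d-1)/s$. There are a constant $L_1$ and random variables $W_Q\ge0$, with $\mathbb EW_Q\le C\log^2(2/H)$, such that the following holds for every dyadic cube $Q$ of side $H$.*

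*For all $F\in\mathcal H$, all $\eta\in(0,1]$, and every set $I\subset\{0,\dots,n\}$ of indices with $X_i\in Q$ and $|\nabla^kF(X_i)|\ge L_1H^{s-k}$,*
$$
\#I\le C\Big\{H^{-2s}\eta^{-2k}\sum_{i\in I}F(X_i)^2+nH^d\eta+\eta^{-b}W_Q\Big\}. \tag{6}
$$
*Constants may depend on $b$. For $k=0$, (6) holds for every $P$, with $L_1=1$, $b=0$ and $W_Q=0$.*

**Proof of Lemma 6.2.** The case $k=0$ is immediate. Let $k\ge1$ and $L_1\ge L_0$. Fix a dyadic $\eta$, and let $r_0$ be the smallest dyadic number with $r_0^s\ge\eta^k$.

If $S(G,L_1,\eta)$ is nonempty, the dyadic cubes of side at least $r_0$ that meet it form a rooted tree. By Lemma 6.1(ii), this tree has at most
$$
K_\eta=C\eta^{-k(d-1)/s}\log^2(2/(H\eta))
$$
nodes. Label a node of side $r$ and center $z$ by the integer parts of $r^{|\alpha|-s}\partial^\alpha G(z)$, $|\alpha|\le p$. There are at most $C^{K_\eta}$ trees and $(2/H)^C$ root labels. By (3), the label of a parent leaves at most $C$ possible labels for each child. So there are at most $\exp(CK_\eta)$ labelled trees.

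Suppose $G$ and $G'$ have the same labelled tree. The root label and (3) give $|\nabla^k(G-G')|\le C_2$ on the unit cube, where $C_2$ does not depend on $L_1$. The leaf labels give $|G-G'|\le Cr_0^s\le C\eta^k$ on the leaves. With $L_1=L_0+C_2$, it follows that
$$
S(G,L_1,\eta)\subset S(G',L_0,C\eta).
$$
Choose one representative $G'$ for each labelled tree and map the sets on the right back to $Q$. This gives a nonrandom family of at most $\exp(CK_\eta)$ sets. By Lemma 6.1(i) and Assumption B, the number of the points $X_0,\dots,X_n$ in each set is binomial with mean at most $m_\eta=CnH^d\eta$.

Let $Z_\eta$ be the largest of these counts, or zero if the family is empty. A binomial variable $Z$ with mean at most $m$ satisfies $\mathbb Ee^Z\le e^{2m}$. Jensen's inequality therefore gives
$$
\mathbb E(Z_\eta-2m_\eta)_+\le\log(1+e^{CK_\eta})\le CK_\eta.
$$
Set $W_Q=\sum_{\eta\text{ dyadic}}\eta^b(Z_\eta-2m_\eta)_+$. Since $b>k(d-1)/s$, its expectation has the stated bound.

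At most $H^{-2s}\eta^{-2k}\sum_IF(X_i)^2$ indices of $I$ have $|F(X_i)|>H^s\eta^k$. The remaining indices number at most $Z_\eta\le2m_\eta+\eta^{-b}W_Q$. This proves (6) for dyadic $\eta$, and rounding up gives the general case. □

## 6.2 Proposition 3.2

The function attaining $\omega_\lambda(x)$ changes with $x$. Part (i) below reduces to a bounded number of functions in each cube. Part (ii) avoids a logarithmic loss when scales are summed.

**Lemma 6.3** *There is a constant $L_2\ge1$ such that, for every nonempty $\mathcal F\subset\mathcal H$, the envelope $\omega=\sup_{F\in\mathcal F}|\nabla^kF|$ has the following properties.*

*(i) For each dyadic cube $Q$ of side $H$, there are at most $C$ functions $F_l\in\mathcal F$ with*
$$
Q\cap\{\omega>L_2H^{s-k}\}\subset\bigcup_l\{|\nabla^kF_l|\ge L_1H^{s-k}\}.
$$

*(ii) Say that $x$ has level $H$ if $L_2H^{s-k}<\omega(x)\le L_2(2H)^{s-k}$. Let $\mathcal Q_H$ consist of the dyadic cubes of side $H$ that contain a point of level $H$. Then $\sum_H\sum_{Q\in\mathcal Q_H}|Q|\le C$.*

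**Proof of Lemma 6.3.** The Taylor polynomials at $x_Q$ of the members of $\mathcal F$ form a bounded subset of a space of fixed dimension. Choose among them a basis of their span whose absolute determinant is at least half the supremum. By Cramer's rule, each of the polynomials is a combination of this basis with coefficients bounded by 2. If the $F_l$ are the corresponding functions, (3) gives $\omega\le2\sum_l|\nabla^kF_l|+CH^{s-k}$ on $Q$. This proves (i) for large $L_2$.

Let $Q\in\mathcal Q_H$. Some derivative of order $k$ of some $F\in\mathcal F$ exceeds $L_2H^{s-k}$ in absolute value at a point of $Q$. By (4), the Taylor polynomial of that derivative at that point is at least $L_2H^{s-k}/2$ in absolute value on a dyadic subcube $Q^*$ of side $cH$. By (3), $\omega\ge H^{s-k}$ on $Q^*$ if $L_2$ is large.

If $H'/H$ is below a small constant, no cube of $\mathcal Q_{H'}$ meets $Q^*$. Such a cube would lie inside $Q^*$ and contain a point where $\omega\le L_2(2H')^{s-k}<H^{s-k}$. The cubes $Q^*$ therefore have bounded overlap, which proves (ii). □

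**Proof of Proposition 3.2.** Let $\mathcal F$ consist of the $F\in\mathcal H$ such that $\sum_{0\le j\le n,\,j\ne i}F(X_j)^2\le\lambda^2$ for at least one $i\in\{0,\dots,n\}$. Its envelope $\omega$ is symmetric in $X_0,\dots,X_n$, and $\omega_\lambda\le\omega\le1$.

Let $N_Q$ count the indices with $X_i\in Q$ and $\omega(X_i)>L_2H^{s-k}$. Apply (6) to each function in Lemma 6.3(i), omitting its exceptional index. Since $\lambda\ge1$, we obtain
$$
N_Q\le C\{\lambda^2H^{-2s}\eta^{-2k}+nH^d\eta+\eta^{-b}W_Q\},\qquad0<\eta\le1. \tag{7}
$$
Put $\eta_H=(\lambda^2/(nH^{2s+d}))^{1/(2k+1)}$. If $\eta_H\le1$, then
$$
N_Q\le Cn|Q|\eta_H\big(1+\eta_H^{2k-b}H^{2s}W_Q\big). \tag{8}
$$
Summing over $Q$ and using exchangeability gives
$$
\mathbb P(\omega_\lambda(X_0)>L_2H^{s-k})\le C\eta_H\big(1+\eta_H^{2k-b}H^{2s}\log^2(2/H)\big). \tag{9}
$$
This is trivial if $\eta_H>1$. Under the hypotheses of the proposition we may take $b=2k$, and the last factor is then bounded. For $u<1$, choose the largest dyadic $H$ with $L_2H^{s-k}\le u$ to obtain the tail bound. For $u\ge1$ the probability is zero.

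For the moment bound, let $\lambda=1$ and let $H_0$ be the smallest dyadic number with $nH_0^{2s+d}\ge1$. Sorting the points by level gives
$$
\mathbb E[\omega(X_0)^q]\le CH_0^{q(s-k)}+\frac Cn\,\mathbb E\sum_{H\ge H_0}H^{q(s-k)}\sum_{Q\in\mathcal Q_H}N_Q. \tag{10}
$$
Use (8), Lemma 6.3(ii) and $\sum_HH^{2s}\log^2(2/H)<\infty$. The right side is at most $C\max_{H_0\le H\le1}H^{q(s-k)}\eta_H$. This expression is a constant times a power of $H$, so its maximum is at an endpoint. The endpoint values have orders $n^{-q\gamma}$ and $n^{-1/(2k+1)}$. □

## 6.3 Upper bounds in Theorems 3.1, 4.1 and 4.2

For bounded $n$, the zero estimator without trimming suffices. We first treat the cases that do not use knowledge of $P$.

**Theorem 3.1.** If $n\epsilon^{2k+1}<3$, the zero estimator again suffices. Otherwise put $t=(\log N/N)^\gamma\ge n^{-1/2}$ and $\lambda^2=\log N$. Partition the unit cube into $J\le N^C$ cells of diameter at most $t^{1/\min(1,s-k)}$. Both $\partial^\pi\mu$ and $\omega_\lambda$ vary by at most $Ct$ on each cell.

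On a cell with center $z$, use the estimate $\widehat g_\lambda(z)$, and trim the cell if $\omega_\lambda(z)>2\Lambda t$. Here $\Lambda$ is a large constant. Then $\widehat{\mathcal T}\subset\{\omega_\lambda>\Lambda t\}$, so Proposition 3.2 gives
$$
\mathbb E[P(\widehat{\mathcal T})]\le C\Lambda^{-1/(\gamma(2k+1))}\epsilon\le\epsilon.
$$
On retained cells, (2) gives $B(w)\le Ct$ and $\|w\|\le Ct/\lambda$. These cells depend only on the covariates. By Assumption E, the conditional expectation of the largest noise term is at most $C(t/\lambda)\sqrt{\log(2J)}\le Ct$.

Now drop Assumption D, so that $k\ge1$, and suppose $\epsilon\ge n^{-\delta}$. Use (9) with $b=2k+kd$ and the largest dyadic $H$ such that $L_2H^{s-k}\le\Lambda t$. For fixed $\Lambda$, we have $\eta_H\asymp\epsilon$ and $H\asymp(\log N/N)^{1/(2s+d)}$. If $\delta$ is small, then $N\ge\sqrt n$ and $\eta_H^{-kd}H^{2s}\log^2(2/H)\to0$ uniformly in $\epsilon$. The trimming bound thus holds for all large $n$.

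**Theorem 4.1.** By (2) and Assumption E,
$$
\mathbb E\int|\widehat g_1-\partial^\pi\mu|^q\,dP\le C\,\mathbb E[\omega_1(X_0)^q]+Cn^{-q}.
$$
Proposition 3.2 settles cases (i) and (ii) of Assumption D.

If instead $k\ge1$ and $q\gamma<s/(s+k(d-1))$, choose $b>k(d-1)/s$ with $q\gamma<1/(b+1)$. For $H\ge H_0$, let $\eta_H'=(nH^d)^{-1/(b+1)}\le1$. Taking $\eta=\max(\eta_H,\eta_H')$ in (7) gives
$$
N_Q\le Cn|Q|\{\eta_H+\eta_H'(1+W_Q)\}.
$$
The additional contribution to (10) is at most $C(\log n)^3\max_{H_0\le H\le1}H^{q(s-k)}\eta_H'$. Both endpoint values are polynomially smaller than $n^{-q\gamma}$, which proves the bound.

**Known design.** Define $\omega_\lambda^P$ as in (2), with $n\int F^2dP$ replacing $\sum_iF(X_i)^2$. By Chebyshev's inequality and Lemma 6.1(i), (6) holds for the measure $nP$ with $W_Q=0$. The proof of Proposition 3.2 then gives both of its bounds for $\omega_\lambda^P$, for every $s>k$. No leave-one-out step is needed.

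The proof of (1), using weak compactness in $L^2(P)$, supplies a function $w$ with
$$
\sup_{F\in\mathcal H}\Big|\int wF\,dP-\partial^\pi F(x)\Big|+\frac{\lambda\|w\|_{L^2(P)}}{\sqrt n}\le\omega_\lambda^P(x)+\frac1n.
$$
It can be chosen from a countable dense set. The variable $w(X_i)Y_i$ has mean $\int w\mu\,dP$ and variance at most $2\|w\|_{L^2(P)}^2$.

Use the standard median of $m$ block means. By Chebyshev's inequality and a union bound over sets of blocks, it deviates from this mean by more than $u\|w\|_{L^2(P)}\sqrt{m/n}$ with probability at most $(4/u)^m$. For Theorem 4.1, take a fixed $m>q$. For Theorem 3.1, take $u=8$ and $m\asymp\log N$ with $J2^{-m}\le t$, and truncate the estimate to $[-1,1]$. The preceding arguments then apply with $\omega_\lambda^P$.

**Theorem 4.2.** Use (1) with $\lambda=1$ and $\ell(F)=n^{-1}\sum_{i=1}^n\partial^\pi F(X_i)$. Since $\mathbb E|\ell(\mu)-\theta|\le n^{-1/2}$, it suffices to bound the expectation of the right side of (1). Put
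$$
r=\max\{n^{-(s-k)/(2s)},\,n^{-1/(2k+1)}\}.
$$

Fix $F\in\mathcal H$ with $\sum_iF(X_i)^2\le1$, and define levels using $\mathcal F=\{F\}$. Points whose level satisfies $H^{s-k}<r$ contribute at most $Cr$ to $|\ell(F)|$. For the other levels and $Q\in\mathcal Q_H$, let $I_Q$ index the sample points in $Q$ of level $H$. These index sets are disjoint. Applying (6) with $b=2k$ and $\eta=rH^{k-s}$ gives
$$
\frac{H^{s-k}}n\#I_Q\le Cr|Q|+C\,\frac{H^{(2k+1)(s-k)-2s}}{nr^{2k}}\Big(\sum_{i\in I_Q}F(X_i)^2+H^{2s}W_Q\Big).
$$
The fraction on the right is at most $r$ at $H=1$ and at $H^{s-k}=r$, hence throughout this range. Lemma 6.3(ii) now yields
$$
|\ell(F)|\le Cr\Big(1+\sum_H\sum_{Q\text{ of side }H}H^{2s}W_Q\Big).
$$
This bound does not depend on $F$. Its expectation is at most $Cr$, because $2s>d$. □

## 6.4 Lower bounds in Theorems 3.1, 4.1 and 4.2

We use standard normal errors and a known design. Let $e=(1,\dots,1)/\sqrt d$. Fix a smooth $\phi$ with compact support in $\{\|u\|<1/2\}$ that equals one on $\{\|u\|\le1/4\}$.

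For dyadic $H\le1/2$, divide $[0,1/2]\times[0,1]^{d-1}$ into $M=H^{-d}/2$ cubes with centers $z_j$. For $0<\eta\le1/4$, put
$$
B_j=\{x:\|x-z_j\|\le H/4,\ |e'(x-z_j)|\le\eta H\}.
$$
Let $m(\eta)=2\sum_j|B_j|$. This is continuous and increasing in $\eta$, does not depend on $H$, and has order $\eta$. Give $P$ density 2 on the sets $B_j$ and on $[(1+m(\eta))/2,1]\times[0,1]^{d-1}$. Define
$$
F_j(x)=c_0H^{s-k}\big(e'(x-z_j)\big)^k\phi\Big(\frac{x-z_j}H\Big),\qquad\mu_\xi=\sum_j\xi_jF_j,\quad\xi\in\{-1,1\}^M.
$$
The supports of the $F_j$ are disjoint, so $\mu_\xi\in\mathcal H$ for small $c_0$. On $B_j$, $\partial^\pi\mu_\xi=\xi_j\tau$, where $\tau=c_0k!\,d^{-k/2}H^{s-k}$. Moreover,
$$
\kappa:=n\int F_j^2\,dP\le Cc_0^2\,n\eta^{2k+1}H^{2s+d}.
$$

Draw $\xi$ uniformly. Given the data, its coordinates are independent with log odds $2U_j$, where $U_j=\sum_iY_iF_j(X_i)$. We have $\mathbb E|U_j|\le\kappa+\sqrt\kappa$.

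**Theorem 3.1.** Let $\epsilon_0=m(1/4)/16$ and choose $\eta$ with $m(\eta)=16\epsilon$. Take the largest dyadic $H\le\min\{1/4,(\log N/N)^{1/(2s+d)}\}$. Then $M\ge2$ and $\kappa\le Cc_0^2\log M$. For small $c_0$,
$$
\mathbb P\big(|U_j|>\tfrac14\log M\big)\le1/16.
$$
The expected fraction of the $B_j$ that are trimmed entirely, up to null sets, is also at most $1/16$. By Markov's inequality, with probability at least $3/4$, at least $M/2$ indices satisfy both $|U_j|\le\frac14\log M$ and $P(B_j\setminus\widehat{\mathcal T})>0$.

For each such index, one value of $\xi_j$ makes the essential supremum of the error on $B_j\setminus\widehat{\mathcal T}$ at least $\tau$. That value has posterior probability at least $M^{-1/2}/2$. By independence, some such error occurs with posterior probability at least $1-\exp(-\sqrt M/4)$. Hence $\mathcal R_n(\epsilon)\ge c\tau$, as required.

**Theorem 4.1.** If $\kappa\le C$, then with probability at least $1/2$ both values of $\xi_j$ have posterior probability at least $c$. The Bayes value of $\int|\widehat g-\partial^\pi\mu|^qdP$ is therefore at least $c\eta H^{q(s-k)}$. Take first $\eta=1/4$ and $H\asymp n^{-1/(2s+d)}$. Then take $H=1/2$ and $\eta\asymp n^{-1/(2k+1)}$.

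**Theorem 4.2.** Compare $\xi=(1,\dots,1)$ with its negative. The Kullback–Leibler divergence is at most $Cn\eta^{2k+1}H^{2s}$, and the two values of $\theta$ differ by at least $c\eta H^{s-k}$. Apply the two-point bound (Tsybakov, 2009, Theorem 2.2), first with $\eta=1/4$ and $H\asymp n^{-1/(2s)}$, then with $H=1/2$ and $\eta\asymp n^{-1/(2k+1)}$.

**The fixed cusp.** For large $n$, choose $u$ with $e^{-1/u}=n^{-1/(2k+1)}$, and put $H=u^2$. On $|x_1-u|\le H$, the cusp has width of order $e^{-1/u}$. The functions $\pm c_0H^{s-k}x_2^k\phi((x-(u,0))/H)$ therefore give experiments with bounded divergence. Their target derivatives differ by $cH^{s-k}$ on a set of mass at least $cHn^{-1/(2k+1)}$. The two-point bound gives the claim in Section 4.1. □

## 6.5 Theorem 3.3 and Proposition 3.4

Let $x^*=(1/4,1/2,\dots,1/2)$ and $\Phi(x)=\phi(2(x-x^*))$. In both constructions, the mass not specified below is spread uniformly on $[1/2,1]\times[0,1]^{d-1}$, where $\mu=0$.

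**Proof of Theorem 3.3.** Write $x=x^*+y+ze$ with $y\perp e$. Put $\eta=n^{-a}$ and $h=\eta^{k/s}\ge\eta$. Choose $J\asymp h^{1-d}$ points $y_j\perp e$, with $\|y_j\|\le1/16$ and mutual distances at least $8h$. Let
$$
B_j=\{\|y-y_j\|\le h,\ |z|\le\eta\},\qquad\Sigma=\bigcup_jB_j,\qquad
v(t)=\frac12\Big(t^k-\frac12\int_{-1}^1u^k\,du\Big).
$$
Then $|\Sigma|\asymp\eta$. On $[-1,1]$, the function $v$ has integral zero and $|v|\le1/2$.

For signs $\sigma,\zeta_1,\dots,\zeta_J$, give $P$ density $1-\zeta_jv(z/\eta)$ on $B_j$, and set
$$
\mu(x)=c_0\sigma\eta^k\Big\{v(z/\eta)\Phi(x)+\sum_j\zeta_j\phi\Big(\frac{x-x^*-y_j}{8h}\Big)\Big\}.
$$
The polynomial $\eta^kv(z/\eta)$ has bounded coefficients, and $\eta^k=h^s$. Thus $\mu\in\mathcal H$ for small $c_0$. On $\Sigma$, $\partial^\pi\mu=\sigma\tau$ for a constant $\tau>0$. Let $Y\in\{-1,1\}$ have conditional mean $\mu$. Assumption E holds by Hoeffding's lemma.

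Draw the $\zeta_j$ independently and uniformly, and compare the mixtures for $\sigma=1$ and $\sigma=-1$. The cell masses do not depend on the signs. Given the cell counts $n_j$, the cells are independent. Relative to a uniform point and a fair sign, an observation in $B_j$ has density
$$
(1-\zeta_jv)\{1+c_0\sigma\eta^kY(v+\zeta_j)\},\qquad v=v(z/\eta).
$$
Its average over $\zeta_j$ equals one. A cell with $n_j\le1$ therefore contributes no divergence. By convexity, any other cell contributes at most $Cc_0^2n_j\eta^{2k}$. The total divergence is at most
$$
Cc_0^2\eta^{2k}\sum_j\mathbb E[n_j(n_j-1)]\le Cc_0^2n^2\eta^{2k+2}h^{d-1}=Cc_0^2.
$$
For small $c_0$, Pinsker's inequality shows that every test of $\sigma$ has average error probability at least $3/8$.

Apply this to the sign of $\widehat g(x)$ for each $x\in\Sigma$. Since the density there is at least $1/2$, integration gives $\mathcal R_{n,q}^q\ge c\eta$.

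Next let $\epsilon=|\Sigma|/8$. With probability at least $7/8$, the set $\Sigma\setminus\widehat{\mathcal T}$ has positive volume. On that event, a uniform error below $\tau$ reveals $\sigma$. The error is therefore at least $\tau$ with probability at least $1/4$. Since $\mathcal R_n$ is nonincreasing, the theorem follows. □

**Proof of Proposition 3.4.** Write $x=x^*+(y,z)$. Put $\rho=n^{-1/(3s+1)}$ and $g(y)=\rho^s\sin(y/\rho)$. Give $P$ density one on the strip
$$
\{|y|\le1/16,\ |z-g(y)|\le c_1\rho^s\},
$$
where $c_1\le1$ is chosen below. Use standard normal errors and $\mu=c_0(z-g(y))\Phi\in\mathcal H$. On the strip, $|\mu|\le c_0c_1\rho^s$ and $\partial_z\mu=c_0$.

Consider a point $(y_0,z_0)$ of the strip with $|y_0|\le1/32$. Such points have total mass of order $\rho^s$. Choose $h_0$ so that all kernel windows have radius at most $1/32$.

Suppose first that $\rho\le h\le h_0$. Express the pseudo true polynomial $R$ in the variables $u=(y-y_0)/h$ and $v=(z-z_0)/\rho^s$. It is a weighted projection of $\mu$, so its weighted mean square is at most $(c_0c_1\rho^s)^2$.

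The strip is a union of curves $v=\sin(\nu u+\varphi)+o$, with $\nu=h/\rho\ge1$ and $|o|\le3$. For large $n$, the kernel is bounded below on their portions with $|u|\le1/2$. Uniformly in these parameters,
$$
\int_{-1/2}^{1/2}R\big(u,\sin(\nu u+\varphi)+o\big)^2du\ge c\|R\|^2,
$$
where $\|R\|$ is the norm of the coefficients. For bounded $\nu$, this follows from compactness, since a sine curve is not algebraic. As $\nu\to\infty$, the integral converges uniformly to $(2\pi)^{-1}\int_{-1/2}^{1/2}\int_0^{2\pi}R(u,\sin t+o)^2\,dt\,du$, which is also positive definite.

Hence $\|R\|\le Cc_0c_1\rho^s$, with $C$ independent of $c_1$. For small $c_1$, the pseudo true derivative in $z$ is at most $c_0/2$ in absolute value. The absolute bias is then at least $c_0/2$.

Suppose now that $h<\rho$. The local polynomial weights reproduce linear functions, so $\sum_iw_i(z_i-z_0)=1$. By the Cauchy–Schwarz inequality, the conditional variance is at least the reciprocal of $\sum(z_i-z_0)^2$, the sum being over the window. This sum has expectation at most $Cn\rho^{3s+1}=C$. Markov's inequality completes the proof. □
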